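# STATIONARY REARRANGEMENTS OF DEPENDENT OBSERVATIONS INTO INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We ask whether a stationary time series can be turned into an i.i.d. sequence by a stationary random permutation of the time axis, and how far the observations must then be moved. Such a permutation exists for every ergodic process whose conditional law given the past has a density with respect to the marginal law. Under a summability condition on the conditional densities, the displacement $D$ of an observation can be made to satisfy $P(|D|>t)=O(t^{-1/2})$. For functions of a Markov chain whose transition density, relative to the stationary law, is bounded above and away from zero, there are exactly three regimes. If the long-run variance of some bounded function differs from its i.i.d. value, the exponent $1/2$ is optimal. If all variances agree but some third cumulant does not, the optimal exponent is $1$. If second and third cumulants agree, a stretched exponential tail is attainable, whatever the higher cumulants are. In this class, triplewise independence therefore guarantees a rearrangement with finite mean displacement, whereas pairwise independence does not. We apply the results to kernel density estimators on moving time windows.

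**1. Introduction.** Let $(X_i)$ be a stationary time series and $(Y_i)$ an i.i.d. sequence with the same marginal law. Neumann [16] showed, under mixing and conditions on the conditional densities, that both can be generated from one Poisson process so that most of their values coincide. The symmetric difference $\Delta_n$ of $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$ then has, with high probability, $O(n^{1/2}\log n)$ elements in a fixed rectangle. The same device is known as the soft local time method of Popov and Teixeira [17]. For Markov chains with a Hölder transition density uniformly close to the stationary density, de Bernardini, Gallesco and Popov [2] constructed, for each $n$, a coupling under which $\Delta_n$ is empty with a probability bounded away from zero.

These results discard the order of the observations. Remark 2 of [16] points out that the common values may appear at different times in the two samples. The bounds for $\Delta_n$ do not control these time differences, and they say nothing about a short stretch of data far from the origin. This suggests two questions. Can *every* value of the time series be found in the i.i.d. sequence, by a pairing which is homogeneous in time? If so, how far apart are the two occurrences?

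In the present paper we show that such a pairing exists as soon as the process is ergodic and has conditional densities. It suffices to let the search in Neumann's embedding run backward from the current time. Under weak dependence the displacement has a tail of order at most $t^{-1/2}$, and this is optimal whenever the dependence changes some long-run variance.

Our main result concerns the remaining case. One might expect each further cumulant that agrees with its i.i.d. value to raise the exponent by a fixed amount. For hidden Markov models with transition density bounded above and below, this happens only once. Agreement of the variances raises the exponent from $1/2$ to $1$. Agreement of the third cumulants as well makes all moments of the displacement finite. In this class, agreement of second and third cumulants is also necessary and sufficient for a single coupling with $\sup_nE\#\Delta_n<\infty$. The state space may be continuous, so that each value occurs only once and has to be delivered exactly.

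The closest results we know concern invariant transports and codings. The exponent $1/2$ is critical for matchings of two independent Poisson processes on the line [8]. Transport between stationary point processes whose joint law is free, as it is here, is developed in [4], and criteria for a transport to preserve asymptotic variances are given in [10]. In [7], a variance is shown to be an invariant of finitary codes whose coding length has a finite moment of order $1/2$. None of these works treats the permutation of a dependent sequence into an independent one.

**2. The rearrangement scheme.**

2.1. *The model and basic assumptions.* Let $X=(X_i)_{i\in\mathbb Z}$ be stationary, with values in a Polish space $S$ and marginal law $\mu$. Let $\mathscr F_i=\sigma(X_j,j\le i)$. The letter $C$ denotes a generic constant which may depend on the law of the process.

DEFINITION 2.1. A *rearrangement* of $X$ is a stationary process $(X_i,Y_i,D_i)_{i\in\mathbb Z}$ such that the first component has the given law, the $Y_i$ are i.i.d. with law $\mu$, and, almost surely, $i\mapsto i+D_i$ is a bijection of $\mathbb Z$ with
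$$X_i=Y_{i+D_i}\qquad\text{for all }i.$$

For a finite interval $I\subset\mathbb Z$, let $\Delta_I$ be the symmetric difference of $\{X_i,i\in I\}$ and $\{Y_i,i\in I\}$, counted with multiplicities. Put $\Delta_n=\Delta_{\{1,\dots,n\}}$. Every rearrangement satisfies
$$\#\Delta_I\le2\,\#\{i\in I: i+D_i\notin I\},\qquad E\#\Delta_I\le 2E\min(|D_0|,|I|).\tag{2.1}$$

ASSUMPTION 1. The process is ergodic, and $\mathscr L(X_i\mid\mathscr F_{i-1})$ has almost surely a density $\rho_i$ with respect to $\mu$.

We take jointly measurable versions of the $\rho_i$ which are shifts of each other.

ASSUMPTION 2. The densities $\rho_{k|0}(v)=E(\rho_k(v)\mid\mathscr F_0)$ satisfy
$$\Theta=\sum_{k\ge1}\int\|\rho_{k|0}(v)-1\|_{L^2(P)}\,\mu(dv)<\infty .$$

ASSUMPTION 3. We have $X_i=\phi(Z_i)$, where $\phi$ is measurable and $(Z_i)$ is a stationary Markov chain on a Polish space with marginal law $\pi$. The chain has a transition density $q$ with respect to $\pi$, and $0<\inf q\le\sup q<\infty$.

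Under Assumption 3 we write
$$q=c+(1-c)q',\qquad c=\tfrac12\inf q.\tag{2.2}$$
Then $q'$ is a bounded transition density, $q'\ge c$, and $q'$ preserves $\pi$. At each step the chain *restarts* from $\pi$ with probability $c$ and otherwise moves according to $q'$.

REMARK 1. (i) Assumption 3 implies Assumptions 1 and 2, since (2.2) gives $|\rho_{k|0}-1|\le C(1-c)^k$.

(ii) Let $S=\mathbb R^d$. Suppose, as in [16], that the conditional Lebesgue densities are uniformly bounded and the mixing coefficients $\beta(k)$ decay exponentially. If $X_0$ has a finite moment of some order larger than $d$, Assumptions 1 and 2 hold. Indeed, let $f$ be the stationary density and $a_k=f\,E|\rho_{k|0}-1|$. Then $a_k\le2f$, $\int a_k\le2\beta(k)$ and $\Theta\le C\sum_k\int a_k^{1/2}$. The moment condition gives $\int f^{1/2-\epsilon}<\infty$ for small $\epsilon>0$, so the series converges by Hölder's inequality.

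2.2. *Embedding by a backward search.* We use the following fact from [16], Section 2.2, and [17], Proposition 4.1.

(P) Consider a Poisson process on $(0,\infty)\times S$ with intensity $du\,\mu(dv)$, and a probability density $\rho$ with respect to $\mu$. The minimum $T$ of $u/\rho(v)$ over its points is almost surely attained at a single point $(U,V)$. The variable $T$ is standard exponential and $V$ has density $\rho$. The other points, moved by $(u,v)\mapsto(u-T\rho(v),v)$, form a Poisson process with the original intensity. This process, $T$ and $V$ are independent.

Now let $\mathscr N$ be a Poisson process on $\mathbb R\times S$ with intensity $du\,\mu(dv)$, and generate $(X_i)_{i\le0}$ independently of it.

(i) *Embedding of $X_1,X_2,\dots$.* For each $v\in S$ we keep a set $E_i(v)\subset(-\infty,i]$ of explored times, starting from $E_0(v)=\emptyset$. At step $i$, define the depth of $(u,v)$, $u\le i$, by
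$$\operatorname{dep}_i(u,v)=\operatorname{Leb}\big([u,i]\setminus E_{i-1}(v)\big).$$
Among the unused points $(u,v)$ of $\mathscr N$ with $u\le i$, select the one which minimizes $\operatorname{dep}_i(u,v)/\rho_i(v)$. Call this point $(U_i,X_i)$ and the minimum $T_i$, and set
$$E_i(v)=E_{i-1}(v)\cup\{u\le i:\operatorname{dep}_i(u,v)\le T_i\rho_i(v)\}.$$

In depth coordinates, the unused points form a Poisson process on $(0,\infty)\times S$ independent of the earlier $X_j$ and $T_j$. This follows by induction from (P), because passing to step $i+1$ shifts the remaining points by one unit and inserts the fresh strip $(i,i+1]\times S$ in front of them. Hence $X$ has the required law, and the $T_i$ are i.i.d. standard exponential and independent of $X$.

(ii) *Embedding of $Y_1,Y_2,\dots$.* We run the same procedure separately on the same $\mathscr N$, with $\rho_i\equiv1$. We pair $X_i$ with $Y_j$ if they come from the same point.

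The search always fills the most recent gap first. This last-in, first-out principle goes back to Meshalkin's coding [13].

2.3. *Existence and the exponent $1/2$.* Define
$$M_t(v)=\max_{0\le s\le t}\sum_{i=1}^s\big(T_i\rho_i(v)-1\big).$$

LEMMA 2.1. *Suppose Assumption 1 holds. For integers $i\ge t\ge1$,*
$$P(i-U_i>t)=\int E\big[M_t(v)-M_{t-1}(v)\big]\mu(dv).$$

THEOREM 2.1. *Under Assumption 1 there exists a rearrangement such that, for all integers $t\ge1$,*
$$P(|D_0|>t)\le t^{-1}\int EM_t(v)\,\mu(dv)+2t^{-1/2}.$$
*The right-hand side tends to zero. If Assumption 2 also holds, it is at most $4(1+\Theta)t^{-1/2}$.*

THEOREM 2.2. *Suppose Assumptions 1 and 2 hold and $\sum_{k\ge1}\operatorname{cov}(h(X_0),h(X_k))\ne0$ for some bounded $h$. Then $\liminf n^{-1/2}E\#\Delta_n>0$ for every coupling of $X$ and $Y$, and $E|D_0|^{1/2}=\infty$ for every rearrangement.*

2.4. *The three regimes.* Under Assumption 3, the long-run cumulants
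$$\kappa_k(h)=\lim_{n\to\infty}n^{-1}\operatorname{cum}_k\big(h(X_1)+\dots+h(X_n)\big)$$
exist for all bounded measurable $h:S\to\mathbb R$; see Lemma 5.2.

DEFINITION 2.2. The *index* $r\in\{2,3,\dots,\infty\}$ is the smallest $k$ such that $\kappa_k(h)\ne\operatorname{cum}_k(h(X_0))$ for some bounded $h$.

THEOREM 2.3. *Suppose Assumption 3 holds.*

(i) *If $r=2$, some rearrangement has $P(|D_0|>t)\le Ct^{-1/2}$, and every rearrangement has $E|D_0|^{1/2}=\infty$.*

(ii) *If $r=3$, some rearrangement has $P(|D_0|>t)\le Ct^{-1}$, and every rearrangement has $E|D_0|=\infty$. Moreover, $\sup_nE\#\Delta_n=\infty$ for every coupling of $X$ and $Y$, stationary or not.*

(iii) *If $r\ge4$, some rearrangement has $P(|D_0|>t)\le C\exp(-t^\alpha)$, where $\alpha>0$ is an absolute constant.*

By (2.1) and Theorem 2.2, a process satisfying Assumption 3 thus admits a coupling with $\sup_nE\#\Delta_n<\infty$ if and only if $r\ge4$.

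REMARK 2. Every index occurs under Assumption 3.

(i) A reversible Markov chain which is not i.i.d. has $r=2$. If $P$ is its transition operator on centered functions, then $\kappa_2(h)-\operatorname{var}h(X_0)$ is the quadratic form of the nonzero self-adjoint operator $2P(I-P)^{-1}$.

(ii) Let $k\ge2$, and let $\chi:S\to\{-1,1\}$ have mean zero. Concatenate independent words of length $k$ with density $1+\frac12\chi(x_1)\cdots\chi(x_k)$, with a uniform phase. Take as hidden state the position in the word, the product of the signs so far, and the current value. This chain has a bounded transition density $q_0$. The process corresponding to $q=(1+q_0)/2$ is $(k-1)$-wise independent, and
$$\sum_{1\le i_1<\dots<i_k\le n}E\chi(X_{i_1})\cdots\chi(X_{i_k})=(n-k+1)2^{-k}/k\qquad(n\ge k).$$
Hence $r=k$. In particular, there is a pairwise independent process for which every rearrangement has infinite mean displacement.

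(iii) The random walk modulo one with exponential steps of rate $a$ has $r=\infty$. In the notation of Lemma 5.2, the function $\exp(a\int_0^xh)$ is fixed by $P_h$, so that $\lambda\equiv1$.

**3. Application to density estimators on moving windows.** Let $S=\mathbb R^d$ and let $K$ be a bounded, integrable kernel. For a time window $I$ and a bandwidth $\eta>0$, put
$$\hat f_{I,\eta}(x)=\frac1{|I|\eta^d}\sum_{i\in I}K\Big(\frac{x-X_i}\eta\Big),$$
and define $\tilde f_{I,\eta}$ in the same way from the $Y_i$. Subtracting two bounds of [16] gives an error which grows with the position of the window. A rearrangement removes this dependence.

COROLLARY 3.1. (i) *Under Assumptions 1 and 2 there is one coupling such that, for every finite interval $I$,*
$$E\sup_{\eta>0}\int|\hat f_{I,\eta}-\tilde f_{I,\eta}|\,dx\le C|I|^{-1/2}.$$

(ii) *Under Assumption 3 with $r\ge4$ there is one coupling such that, for every $A<\infty$, with probability $1-O(n^{-A})$,*
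$$\sup_x|\hat f_{I,\eta}(x)-\tilde f_{I,\eta}(x)|\le C_A\frac{(\log n)^{1/\alpha}}{|I|\eta^d}$$
*holds simultaneously for all intervals $I\subset\{1,\dots,n\}$ and all $\eta>0$.*

Indeed, the two distances are at most $\|K\|_1\#\Delta_I/|I|$ and $\|K\|_\infty\#\Delta_I/(|I|\eta^d)$. Part (i) follows from (2.1) and Theorem 2.1. For part (ii), use $\#\Delta_I\le4\max_{1\le i\le n}|D_i|$ and Theorem 2.3(iii).

**4. Discussion.**

4.1. *Why do only three cumulants matter?* The upper bounds in Theorem 2.3(ii) and (iii) come from a dyadic scheme in the spirit of [11]. Two adjacent blocks, each already in random order, are merged into one block in random order. Heuristically, a discrepancy in the $k$th cumulant changes the density of a shuffled block of length $n$ by about $n^{1-k/2}$. Correcting it takes a flow of about $n^{(3-k)/2}$ observations across each site. This is summable over dyadic $n$ exactly when $k\ge4$.

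For real sums, the gain from a matching third moment is familiar from quantile coupling [12]. A quantile transform would alter the values, however. We use instead a jump process which only exchanges coordinates.

4.2. *Do the cumulants alone decide?* Without bounded densities they do not, so the problem cannot be reduced to one about long-run cumulants of partial sums. On $[0,1)$ with addition modulo one, concatenate independent words $(V_1,V_2,V_3,V_1+V_2+V_3+\zeta)$ with a uniform phase. Here $V_1,V_2,V_3,\zeta$ are independent, the $V_j$ are uniform, and $P(\zeta\le\epsilon)=\epsilon^a$ with $0<a<1$. This process is triplewise independent and satisfies Assumption 1.

With probability $\epsilon^a/4$, a word with $\zeta\le\epsilon$ starts at time zero. The probability that such a quadruple can be found among $Y_{-t},\dots,Y_{t+3}$ is at most $(2t+4)^4\epsilon$. Thus every rearrangement satisfies
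$$4P(|D_0|>t)\ge\epsilon^a/4-(2t+4)^4\epsilon .$$
Optimizing gives $P(|D_0|>t)\ge C^{-1}t^{-4a/(1-a)}$, and the exponent can be arbitrarily small. For $\zeta\equiv0$ the same argument shows that no rearrangement exists.

4.3. *What remains open.* We do not know whether one can take an exponential tail in Theorem 2.3(iii). A bounded displacement is impossible for finite $r$, since it would make the limiting cumulant generating functions of $X$ and $Y$ equal. Our proofs of (ii) and (iii) rely on Assumption 3 and do not cover all processes of Remark 1(ii). Finally, the rearrangements use additional randomness, and we do not claim that they are finitary.

**5. Proofs.** We first reduce all constructions to finite samples. Compactness arguments of this kind are common for invariant matchings; compare [8].

LEMMA 5.1. *For $N$ in an infinite set of integers, let $(X_1,\dots,X_N)$ be coupled with an exchangeable vector $Y^N$ whose $k$-dimensional marginals converge weakly to $\mu^k$, for every $k$. Let $\sigma_N$ be a random injection from a random subset of $\{1,\dots,N\}$ into $\{1,\dots,N\}$, with $X_i=Y^N_{\sigma_N(i)}$. Suppose that, for all integers $t\ge1$,*
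$$\liminf_N N^{-1}E\#\{i:\sigma_N(i)\text{ is defined and }|\sigma_N(i)-i|\le t\}\ge1-\theta(t),$$
*where $\theta(t)\to0$. Then some rearrangement has $P(|D_0|>t)\le\theta(t)$ for all these $t$.*

PROOF. Put $D_i=\sigma_N(i)-i$ and $D_i'=\sigma_N^{-1}(i)-i$, with the value $\infty$ where undefined. These variables lie in the compact space $\mathbb Z\cup\{\infty\}$. Extend the two vectors by a constant outside $\{1,\dots,N\}$, and shift $(X_i,Y_i^N,D_i,D_i')_{i\in\mathbb Z}$ by an independent uniform element of $\{1,\dots,N\}$.

The resulting laws are tight. Every weak limit point is stationary, and its first two components have the laws of $X$ and $Y$. The set $\{|D_0|\le t\}$ is both open and closed, so $P(|D_0|>t)\le\theta(t)$ in the limit. The same holds for $D_0'$, because $\sigma_N$ and its inverse have equally many displacements of size at most $t$. Hence all $D_i$ and $D_i'$ are finite.

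For $i,k\in\mathbb Z$, the sets $\{D_i=k\}\triangle\{D'_{i+k}=-k\}$ and $\{D_i=k,\ X_i\ne Y_{i+k}\}$ are open. They are null before the limit and therefore null in the limit. $\square$

PROOF OF LEMMA 2.1. Let $a(v)=\operatorname{dep}_i(i-t,v)$. Up to a null set, $i-U_i>t$ means $T_i\rho_i(X_i)>a(X_i)$. By (P), its conditional probability given the earlier $X_j$ and $T_j$ is
$$\int\rho_i(v)e^{-a(v)/\rho_i(v)}\mu(dv).$$
Since $E(T\rho-a)_+=\rho e^{-a/\rho}$ for a standard exponential $T$, we obtain
$$P(i-U_i>t)=\int E\big(T_i\rho_i(v)-a(v)\big)_+\mu(dv).\tag{5.1}$$

Fix $v$, and put $\xi_s=T_{i-t+s}\rho_{i-t+s}(v)$, $W_s=\sum_{l=1}^s(\xi_l-1)$ and $W_s^*=\max_{0\le l\le s}W_l$. Let $y_s$ be the unexplored length of $(i-t,i-t+s]$ after step $i-t+s$. The steps up to $i-t$ do not touch this interval, and the later steps explore it from right to left. Hence
$$y_0=0,\qquad y_s=(y_{s-1}+1-\xi_s)_+,$$
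which gives $y_s=W_s^*-W_s$. As $a(v)=y_{t-1}+1$,
$$(\xi_t-a(v))_+=(W_t-W^*_{t-1})_+=W_t^*-W^*_{t-1}.$$
The assertion follows from (5.1) and stationarity. $\square$

PROOF OF THEOREM 2.1. (i) *Counting the pairs.* Let $p(t)$ be the probability in Lemma 2.1. It does not depend on $i\ge t$, and it is therefore nonincreasing in $t$. Thus
$$p(t)\le t^{-1}\sum_{s=1}^tp(s)=t^{-1}\int EM_t\,d\mu .$$
By Doob's inequality, the corresponding quantity for $Y$ satisfies $p_0(t)\le2t^{-1/2}$.

Let $\mathscr A$ be the set of Poisson points selected for $X$ at a step $i\in\{t,\dots,N\}$ with $i-U_i\le t$. Define $\mathscr B$ likewise for $Y$. Both sets lie in $[0,N]\times S$, which contains $N$ points on average. Consequently,
$$E\#(\mathscr A\cap\mathscr B)\ge(N-t+1)\big(2-p(t)-p_0(t)\big)-N.$$
A point $(u,v)$ of the intersection pairs two indices in $[u,u+t]$. So Lemma 5.1 applies with $\theta=p+p_0$, once we know that $p(t)\to0$.

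(ii) *Estimates for $M_t$.* For $\mu$-almost every $v$, the sequence $T_i\rho_i(v)$ is stationary and ergodic with mean one. Hence $M_t(v)/t\to0$ almost surely. Moreover, $M_t(v)/t\le t^{-1}\sum_{i\le t}T_i\rho_i(v)$, and these averages are uniformly integrable with mean one. Therefore $EM_t(v)/t\to0$, boundedly in $v$, and the integral tends to zero.

Under Assumption 2, let $\vartheta(v)=\sum_k\|\rho_{k|0}(v)-1\|_2$, and write
$$T_i\rho_i-1=(T_i-1)\rho_i+\sum_{k\ge1}\big[E(\rho_i\mid\mathscr F_{i-k})-E(\rho_i\mid\mathscr F_{i-k-1})\big].$$
Each term on the right is a martingale difference sequence in $i$. The first has $L^2$-norm at most $1+\vartheta(v)$, and the $k$th term of the series has norm at most $\|\rho_{k|0}(v)-1\|_2$. Doob's inequality gives $EM_t(v)\le2t^{1/2}(1+2\vartheta(v))$. Integration completes the proof. $\square$

PROOF OF THEOREM 2.2. Center $h$, and let $S_n^X$ and $S_n^Y$ be the partial sums of $h(X_i)$ and $h(Y_i)$. We have $\sum_k\|E(h(X_k)\mid\mathscr F_0)\|_2\le\|h\|_\infty\Theta<\infty$. Under this condition, Gordin's theorem [5] states that $n^{-1/2}S_n^X$ is asymptotically centered normal with variance $\sum_{k\in\mathbb Z}\operatorname{cov}(h(X_0),h(X_k))$. This differs from $\operatorname{var}h(X_0)$. Hence the right-hand side of
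$$\|h\|_\infty n^{-1/2}E\#\Delta_n\ge\big|E\cos(n^{-1/2}S_n^X)-E\cos(n^{-1/2}S_n^Y)\big|$$
has a positive limit. If $E|D_0|^{1/2}$ were finite, (2.1) and dominated convergence would give $E\#\Delta_n=o(n^{1/2})$. $\square$

From now on Assumption 3 is in force. We use Nagaev's spectral method [15]. Let $\mathscr H$ be the space of complex $h\in L^1(\mu)$ with $\int h\,d\mu=0$. For $h\in\mathscr H$, define an operator on $L^\infty(\pi)$ by
$$P_h\varphi(z')=\int\varphi(z)\big(1+h(\phi(z))\big)q(z,z')\,\pi(dz),$$
and define $P_h'$ in the same way with $q'$.

LEMMA 5.2. *There exist $\epsilon_0>0$ and $\theta_0<1$ such that, for $\|h\|_1\le\epsilon_0$ and $m\ge0$,*
$$P_h^m=\lambda(h)^m\Pi_h+Q_{h,m},\qquad|\lambda(h)|\le2,\quad\|\Pi_h\|\le C,\quad\|Q_{h,m}\|\le C\theta_0^m,\tag{5.2}$$
*with all terms analytic in $h$. Furthermore,*
$$G_n(h):=E\prod_{i=1}^n(1+h(X_i))=\big(1+O(\|h\|_1^2)\big)\lambda(h)^n+O(\theta_0^n).\tag{5.3}$$
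*We have $\lambda=1+\sum_{k\ge2}\lambda_k$, with $\lambda_k$ a continuous homogeneous polynomial of degree $k$. The limits $\kappa_k(h)$ exist, and $r=\inf\{k:\lambda_k\not\equiv0\}$.*

PROOF. The operator $P_h$ is affine in $h$, and $\|P_h-P_0\|\le C\|h\|_1$. By (2.2), $\|P_0^m-\Pi_0\|\le2(1-c)^m$, where $\Pi_0\varphi=\int\varphi\,d\pi$. So (5.2) is the analytic perturbation of a simple isolated eigenvalue, with Riesz projection $\Pi_h$; see [9], Chapter VII, Section 1.

It follows that $G_n(h)=\int P_h^n1\,d\pi=a(h)\lambda(h)^n+O(\theta_0^n)$, with $a$ analytic and $a(0)=\lambda(0)=1$. The linear term of $G_n$ vanishes for every $n$. Hence the linear terms of $a$ and $\lambda$ vanish, which proves (5.3).

Let $h$ be real, bounded and centered. For small complex $s$, put $h_s=e^{sh}/\int e^{sh}d\mu-1=sh+O(s^2)$. Then
$$Ee^{sS_n^X}=Ee^{sS_n^Y}\,G_n(h_s).\tag{5.4}$$
Thus $n^{-1}\log Ee^{sS_n^X}\to\log\int e^{sh}d\mu+\log\lambda(h_s)$ uniformly near $s=0$, and the $\kappa_k(h)$ exist. If $\lambda_j\equiv0$ for $2\le j<k$, then $\log\lambda(h_s)=s^k\lambda_k(h)+O(s^{k+1})$. In this case the cumulants of order below $k$ agree, and
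$$\kappa_k(h)-\operatorname{cum}_k(h(X_0))=k!\,\lambda_k(h).$$
By polarization and density, $\lambda_k$ vanishes on $\mathscr H$ if it vanishes on its real bounded elements. $\square$

PROOF OF THEOREM 2.3(i) AND OF THE LOWER BOUNDS IN (ii). Part (i) follows from Theorems 2.1 and 2.2 and Remark 1(i).

Let $r=3$. Choose a real, bounded, centered $h$ with $\lambda_3(h)\ne0$, and put $\sigma^2=\int h^2d\mu$. For $s=\mathrm in^{-1/2}$, (5.3) gives $G_n(h_s)=1-\mathrm i\lambda_3(h)n^{-1/2}+O(n^{-1})$. By (5.4),
$$n^{1/2}\big(Ee^{\mathrm iS_n^X/\sqrt n}-Ee^{\mathrm iS_n^Y/\sqrt n}\big)\to-\mathrm i\lambda_3(h)e^{-\sigma^2/2}\ne0.\tag{5.5}$$

Suppose some coupling has $\sup_nE\#\Delta_n<\infty$. Then $B_n=S_n^X-S_n^Y$ is bounded in $L^1$. Shift the sequence $(h(X_i),h(Y_i),B_i)$ by a uniform index and pass to a weak limit, as in Lemma 5.1. This yields a stationary sequence $(\xi_i,\xi_i',B_i)$ in which $\xi$ and $\xi'$ have the laws of $(h(X_i))$ and $(h(Y_i))$, and
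$$\xi_i-\xi_i'=B_i-B_{i-1},\qquad E|B_0|<\infty .$$

Let $\zeta_n=n^{-1/2}\sum_{i=1}^n\xi_i'$. The variables $B_n-B_0$ are uniformly integrable, and
$$n^{1/2}\big|e^{\mathrm ix/\sqrt n}-1-\mathrm ixn^{-1/2}\big|\le\min(2|x|,x^2n^{-1/2}).$$
So the left-hand side of (5.5) equals $\mathrm iE[(B_n-B_0)e^{\mathrm i\zeta_n}]+o(1)$.

Approximating $E(B_0\mid\xi')$ in $L^1$ by functions of finitely many of the independent $\xi_i'$, we see that $E[B_0e^{\mathrm i\zeta_n}]\to e^{-\sigma^2/2}EB_0$. This is Rényi's mixing property of the central limit theorem [18]. By stationarity,
$$E[B_ne^{\mathrm i\zeta_n}]=E\Big[B_0\exp\Big(\mathrm in^{-1/2}\sum_{-n<i\le0}\xi_i'\Big)\Big],$$
and this has the same limit. We have contradicted (5.5). The assertion on $E|D_0|$ follows from (2.1). $\square$

For the upper bounds, let $r\ge3$ and $\bar r=\min(r,4)$. Constants will not depend on the parameters $k,R,p,b,\ell,n$ below. Norms of functions on $S^n$ refer to $\mu^n$. A function on $S^k$ is *canonical* if its $\mu$-integral in each single variable vanishes.

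An *$(\ell,b)$-block* is a vector $(\phi(Z_1),\dots,\phi(Z_\ell))$, where $Z_1$ has law $\pi$, the last $b$ transitions follow $q'$, and the earlier ones follow $q$. All its coordinates have law $\mu$. Let $g_{\ell,b}$ be its density after a uniform random permutation. We fix a version with $c^\ell\le g_{\ell,b}\le C^\ell$.

The next lemma expands this density. Expansions in centered terms are used for shuffled independent observations in [6]. Observations isolated between two restarts are used for smoothing in [2].

LEMMA 5.3. *Let $0\le b\le\ell/8$ and $2\le R\le\ell/8$. There are symmetric canonical functions $H_k$ on $S^k$ such that*
$$\|H_k\|_\infty\le(C(1+b))^k\,\ell^{\lfloor k/\bar r\rfloor}\tag{5.6}$$
*and*
$$\Big\|g_{\ell,b}-1-\sum_{k=2}^R\mathbb U(H_k)\Big\|_1\le\ell\big(CR(1+b)\ell^{-1/6}\big)^R.\tag{5.7}$$
*Here $\mathbb U(H_k)$ is the average of $H_k(x_{i_1},\dots,x_{i_k})$ over all $k$-tuples of distinct indices.*

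PROOF. (i) *An algebraic identity.* For symmetric finite signed measures $A$ on $S^k$ and $B$ on $S^m$, let $AB$ be the symmetrization of $A\otimes B$. This product is commutative and associative, and $\|AB\|\le\|A\|\|B\|$ in the total variation norm. Identify a symmetric function $H$ on $S^k$ with the measure having density $H$. Then the product $H\mu^m$ has density $\mathbb U(H)$ on $S^{k+m}$. If $H$ is canonical, the terms belonging to different index sets are orthogonal, so
$$\|H\mu^m\|\le\binom{k+m}k^{-1/2}\|H\|_\infty\le\min\{1,(k/m)^{k/2}\}\,\|H\|_\infty.\tag{5.8}$$

Denote the block by $X_1,\dots,X_\ell$. Let $[x]$ be the unit mass at $x$, let $e_i=[X_i]-\mu$, and let $s_k$ be the $k$th elementary symmetric polynomial. Expand $\prod_i(\mu+e_i)$, and group the terms with more than $R$ factors $e_i$ according to the $(R+1)$st such factor. This gives
$$\prod_{i=1}^\ell[X_i]=\sum_{k=0}^Rs_k(e_1,\dots,e_\ell)\mu^{\ell-k}+\sum_{i=R+1}^\ell s_R(e_1,\dots,e_{i-1})\,\mu^{i-1-R}\,e_i\prod_{j>i}[X_j].\tag{5.9}$$
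The expectation of the left-hand side has density $g_{\ell,b}$. Put
$$H_k=Es_k(e_1,\dots,e_\ell),\qquad H_{R,i}=E\big(s_R(e_1,\dots,e_{i-1})\mid Z_i\big).$$
These measures have bounded densities. The densities are canonical, because each $e_j$ has total mass zero. Also $H_1=0$.

(ii) *Bounds for the coefficients.* Let $h\in\mathscr H$ with $\|h\|_1\le1$, and let $k\ge1$, $m<\ell$ and $b'\le b+1$. Consider the coefficient of $s^k$ in $(P'_{sh})^{b'}P_{sh}^m1$. We insert (5.2). Since $\lambda(sh)-1=O(s^{\bar r})$, this coefficient is unchanged if $\lambda(sh)^m$ is replaced by
$$\sum_{j\le k/\bar r}\binom mj(\lambda(sh)-1)^j.$$
On the circle $|s|=\epsilon_0/(1+b)$, this sum is bounded by $e^3\ell^{\lfloor k/\bar r\rfloor}$, and $\|P'_{sh}\|^{b'}\le(1+C|s|)^{b+1}\le C$. By Cauchy's estimate, the coefficient has supremum norm at most $(C(1+b))^k\ell^{\lfloor k/\bar r\rfloor}$.

The conditional expectation of $\prod_{j<i}(1+sh(X_j))$ given $Z_i$ is a function of the form $(P'_{sh})^{b'}P_{sh}^m1$ evaluated at $Z_i$. The expectation of the full product is the $\pi$-integral of such a function. Hence the same bound applies to $\int H_kh^{\otimes k}d\mu^k$ and, with $k=R$, to $\int H_{R,i}h^{\otimes R}d\mu^R$.

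Centering an arbitrary $h\in L^1(\mu)$ costs a factor $2^k$, and polarization costs $k^k/k!\le e^k$. We may then test against normalized indicators of rectangles from a countable generating algebra. This proves (5.6) and
$$\|H_{R,i}\|_\infty\le(C(1+b))^R\ell^{R/3}\qquad\text{almost surely.}\tag{5.10}$$

(iii) *The remainder.* By the Markov property, the $i$th term of the last sum in (5.9) has conditional expectation
$$H_{R,i}\;e_i\;\mu^{i-1-R}\,E\Big(\prod_{j>i}[X_j]\Bigm|Z_i\Big)$$
given $Z_i$. If $i>\ell/4$, it contains at least $\ell/16$ explicit factors $\mu$.

If $i\le\ell/4$, there are at least $\ell/4$ disjoint pairs of consecutive $q$-transitions after time $i$. Independently, each pair consists of two restarts with probability $c^2$. Given the restart times, an observation between two consecutive restarts has law $\mu$ and is independent of all the others. It thus contributes a factor $\mu$.

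In both cases there are at least $\ell/C$ factors $\mu$, except with conditional probability at most $e^{-\ell/C}\le(CR/\ell)^{R/2}$. By (5.8) and $\|e_i\|\le2$, the term has norm at most $(CR/\ell)^{R/2}\|H_{R,i}\|_\infty$. Now (5.10) and summation over $i$ give (5.7). $\square$

Let $\mathscr I_k$ be the set of $k$-tuples $\mathbf i$ of distinct elements of $\{1,\dots,n\}$. For $u:\mathscr I_k\to\mathbb R$ and $H:S^k\to\mathbb R$, write
$$\langle u,H\rangle(x)=\sum_{\mathbf i}u(\mathbf i)H(x_{i_1},\dots,x_{i_k}),\qquad x\in S^n.$$
A transposition $\tau$ acts on both $\mathscr I_k$ and $S^n$, and $\langle u,H\rangle\circ\tau=\langle u\circ\tau,H\rangle$.

LEMMA 5.4. *If $H$ is bounded and canonical and $p\ge2$, then $\|\langle u,H\rangle\|_p\le(kp)^k\|H\|_\infty\|u\|_{\ell^2}$.*

PROOF. Burkholder's inequality [1] implies $\|\sum d_j\|_p\le p(\sum\|d_j\|_p^2)^{1/2}$ for martingale differences $d_j$. Restrict the sum to $i_1<\dots<i_k$, and let $d_j$ collect the terms with $i_k=j$. Conditioning on $x_j$ and using induction on $k$, we obtain the bound $p^k\|H\|_\infty\|u\|_{\ell^2}$. There are $k!\le k^k$ orderings. $\square$

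The following is a path decomposition of the kind used in [3].

LEMMA 5.5. *Let $k\le n/2$, let $w$ be a probability vector on $\mathscr I_k$, and let $\bar w$ be the uniform one. Then*
$$w-\bar w=\sum_\tau(u_\tau-u_\tau\circ\tau)$$
*holds in each of the following forms:*

(a) *$\tau$ runs over all transpositions, and $\|u_\tau\|_\infty\le2kn^{-1}\|w\|_\infty$;*

(b) *$\tau$ runs over the adjacent transpositions, and $\|u_\tau\|_\infty\le2kn\|w\|_\infty$.*

*In both cases each $u_\tau$ is supported on at most $2kn^{k-1}$ tuples.*

PROOF. For $a=1,\dots,k$, let $A_a$ be the Markov kernel which applies to $\mathbf i$ the transposition of $i_a$ with a uniform element outside $\{i_1,\dots,i_{a-1}\}$. It does nothing if this element is $i_a$. The kernel is symmetric. With $w_0=w$ and $w_a=A_aw_{a-1}$, we therefore have $\|w_a\|_\infty\le\|w\|_\infty$. After step $a$ the first $a$ entries are uniformly distributed, so $w_k=\bar w$.

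Let $\chi_{a,\tau}(\mathbf i)$ indicate that $\tau$ moves $i_a$ and fixes $i_1,\dots,i_{a-1}$. This function is invariant under $\tau$, and
$$w_{a-1}-w_a=\frac1{n-a+1}\sum_\tau\chi_{a,\tau}\,(w_{a-1}-w_{a-1}\circ\tau).$$
So (a) holds with $u_\tau=\sum_a\chi_{a,\tau}w_{a-1}/(n-a+1)$.

For any function $u$ and any product $\sigma=\tau_1\cdots\tau_m$,
$$u-u\circ\sigma=\sum_{j=1}^m(u_j-u_j\circ\tau_j),\qquad u_j=u\circ\tau_1\cdots\tau_{j-1}.\tag{5.11}$$
Every transposition is a product of adjacent ones, each occurring at most twice. Applying (5.11) to (a) assigns at most $n^2$ terms to each adjacent transposition. This gives (b).

Finally, we may set $u_\tau=0$ on the tuples fixed by $\tau$. At most $2kn^{k-1}$ tuples remain. $\square$

The next proposition merges two shuffled blocks. We put $\delta=1/200$ and denote symmetrization of a function on $S^n$ by a bar.

PROPOSITION 5.1. *Let $n=\ell_1+\ell_2$ be sufficiently large, $\ell_1,\ell_2\ge n/4$, and $b=\max(b_1,b_2)\le n^\delta$. Consider a random vector with density $g=g_{\ell_1,b_1}\otimes g_{\ell_2,b_2}$. There is a random permutation, depending on the vector, after which the density is $\bar g$. Denote its displacements by $D_1^*,\dots,D_n^*$.*

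(i) *If $r\ge3$, it can be chosen with $\sum_iP(D_i^*\ne0)\le C(1+b)^{48}$.*

(ii) *If $r\ge4$, it can be chosen with $P(|D_i^*|\ge s)\le2n^{-s/10}+\exp(-n^\delta)$ for all $i$ and $s\ge1$.*

PROOF. We take $R=24$ and $p=2$ for (i), and $R=p=\lceil n^\delta\rceil$ for (ii).

*Step 1: $g-\bar g$ as a sum of exchanges.* Let $f$ be the tensor product of the two approximations in Lemma 5.3. For large $n$, both errors in (5.7) are below one, and thus
$$\varepsilon:=\|g-f\|_1\le n\big(CR(1+b)n^{-1/6}\big)^R.\tag{5.12}$$

The function $f-1$ is a sum of terms $\langle w,H\rangle$, with at most $k+1$ terms of each order $k=2,\dots,2R$. Here $H$ is the tensor product of the coefficients of orders $k_1$ and $k_2$ from the two blocks, where $k_1+k_2=k$ and order zero stands for the constant $1$. The weight $w$ is uniform on the tuples whose first $k_1$ entries lie in the left block and whose other entries lie in the right block. So $H$ is canonical, and
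$$\|w\|_\infty\le(8/n)^k,\qquad\|H\|_\infty\le(C(1+b))^kn^{\lfloor k/\bar r\rfloor}.$$
The symmetrization of $\langle w,H\rangle$ is $\langle\bar w,H\rangle$. Applying Lemma 5.5 to every term, we obtain
$$f-\bar f=\sum_\tau(F_\tau-F_\tau\circ\tau).$$

We use form (a) for (i) and form (b) for (ii). In form (b), $\|u_\tau\|_{\ell^2}\le C^kn^{-(k-1)/2}$. In form (a), this bound is smaller by the factor $n^{-2}$. Also $\|w\|_{\ell^2}\le(8/n)^{k/2}$. With
$$\Lambda=\sum_{k=2}^{2R}\big(Ckp(1+b)\big)^k\,n^{\lfloor k/\bar r\rfloor-(k-1)/2},$$
Lemma 5.4 therefore yields
$$\|f-1\|_p\le\Lambda,\qquad\|F_\tau\|_p\le\begin{cases}n^{-2}\Lambda&\text{in form (a),}\\ \Lambda&\text{in form (b).}\end{cases}\tag{5.13}$$

For $\psi=g-f$, the difference $\psi-\bar\psi$ is the average of $\psi-\psi\circ\sigma$ over all permutations $\sigma$. Each $\sigma$ is a product of at most $n^2$ adjacent transpositions. By (5.11), $\psi-\bar\psi=\sum_\tau(\tilde F_\tau-\tilde F_\tau\circ\tau)$, with only adjacent $\tau$ contributing and $\sum_\tau\|\tilde F_\tau\|_1\le n^2\varepsilon$. Altogether,
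$$g-\bar g=\sum_\tau\Phi_\tau,\qquad\Phi_\tau=(F_\tau+\tilde F_\tau)-(F_\tau+\tilde F_\tau)\circ\tau .$$

*Step 2: the jump process.* We use a discrete form of Moser's interpolation [14]. Let $g_t=(1-t)g+t\bar g$ for $0\le t\le1$. Starting from the given vector, run the Markov process which, in state $x$ at time $t$, applies $\tau$ at rate
$$a_t(x,\tau)=\Phi_\tau(x)_+/g_t(x).$$
The rates are bounded, and the process stays in a finite orbit of the permutation group. Since $\Phi_\tau\circ\tau=-\Phi_\tau$,
$$\sum_\tau\big[g_t(\tau x)a_t(\tau x,\tau)-g_t(x)a_t(x,\tau)\big]=-\sum_\tau\Phi_\tau(x)=\partial_tg_t(x).$$
So $g_t$ solves the forward equation on every orbit. As $\mu^n$ is permutation invariant, the density at time $t$ is $g_t$. Our permutation is the product of the jumps up to time one.

*Step 3: proof of* (i). The expected number of jumps is
$$\sum_\tau\int(\Phi_\tau)_+\,d\mu^n\le2\Lambda+2n^2\varepsilon.$$
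For $k\ge2$ we have $\lfloor k/3\rfloor\le(k-1)/2$, so $\Lambda\le C(1+b)^{48}$. By (5.12), $n^2\varepsilon\le C(1+b)^{24}/n$. Each jump moves two entries, and (i) follows.

*Step 4: proof of* (ii). For $k\ge2$ we have $\lfloor k/4\rfloor-(k-1)/2\le-k/8$. For $k\le2R$ and large $n$, we also have $Ckp(1+b)\le n^{1/50}$. Hence
$$\Lambda\le n^{-1/5},\qquad\varepsilon\le n^{1-R/7}.$$

Realize the process by independent unit Poisson processes on $[0,1]\times(0,\infty)$, one for each adjacent $\tau$. A point $(t,y)$ triggers $\tau$ if $y$ is at most the current rate. Put $\gamma=n^{-1/10}$, and call a jump *exceptional* if $y>\gamma$. The expected number of exceptional jumps is
$$\sum_\tau\int_0^1\!\!\int(\Phi_\tau-\gamma g_t)_+\,d\mu^n\,dt.\tag{5.14}$$

Define $f_t$ and $\psi_t$ in the same way as $g_t$, so that $g_t=f_t+\psi_t$. Let $V=|F_\tau|+|F_\tau\circ\tau|+|f_t-1|$. Then
$$(\Phi_\tau-\gamma g_t)_+\le|\tilde F_\tau|+|\tilde F_\tau\circ\tau|+|\psi_t|+(V-\gamma)_+ .$$
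By (5.13), $\|V\|_p\le3\Lambda$, and so $\int(V-\gamma)_+d\mu^n\le\gamma(3\Lambda/\gamma)^p$. For large $n$, (5.14) is therefore at most
$$3n^2\varepsilon+n(3n^{-1/10})^p\le\exp(-n^\delta).$$

Call an adjacent transposition *marked* if its Poisson process has a point with $y\le\gamma$. The marks are independent, and each has probability at most $\gamma$. Without exceptional jumps, $|D_i^*|\ge s$ requires that the $\lceil s\rceil$ adjacent transpositions immediately to the left of $i$, or those immediately to its right, are all marked. This has probability at most $2\gamma^s$. $\square$

PROOF OF THE UPPER BOUNDS IN THEOREM 2.3(ii) AND (iii). (i) *Nested blocks.* Let $N=2^J$, and generate $X_0,\dots,X_{N-1}$ together with the independent restart indicators of (2.2). We count $0$ and $N$ as restart times. For $0\le y\le N$, let $y+b(y)$ be the first restart time at or after $y$. Then
$$P(b(y)\ge s)\le(1-c)^s.\tag{5.15}$$
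With $L=2^j$, the *blocks of level $j$* are the possibly empty intervals
$$\big[y+b(y),\;y+L+b(y+L)\big),\qquad y=0,L,\dots,N-L.$$
Each block of level $j+1$ is the union of two blocks of level $j$. The only block of level $J$ is the whole sample.

Let $\mathscr G_j$ be generated by the $b(y)$ with $y$ a multiple of $L$. Conditioning on $\mathscr G_j$ fixes the restart indicators on the corresponding intervals $[y,y+b(y)]$ and leaves the others i.i.d. The blocks of level $j$ are therefore conditionally independent. If $b(y)<L$, the observations in the displayed interval form an $(\ell,b(y+L))$-block, where $\ell$ is its length.

For a block of level $j+1$ with grid points $y$, $y+L$ and $y+2L$, let $b^*$ be the largest of the three values of $b$. The length of the block is at most $2L+b^*$. Call it *good* if $j\ge j_0$ and $b^*\le L^\delta$. We choose $j_0\ge1$ so large that every good block has length $n\in[L,3L]$ and satisfies the conditions of Proposition 5.1.

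(ii) *Construction.* Start with $X^{(0)}=X$. At step $j=0,\dots,J-1$ we obtain $X^{(j+1)}$ from $X^{(j)}$ by permuting within each block of level $j+1$, with independent randomization. In a good block we use Proposition 5.1, part (i) if $r=3$ and part (ii) if $r\ge4$. In any other block we use a uniform permutation.

We claim that, for $j\ge1$ and given $\mathscr G_j$, the vector $X^{(j)}$ has the law of $X$ shuffled uniformly and independently within the blocks of level $j$. This is clear for $j=1$, since no block is good at step zero. Suppose it holds for $j$. Given $\mathscr G_j$, the blocks of level $j+1$ are then independent, and each good one has the density required in Proposition 5.1. After step $j$, each block thus has the symmetrization of its conditional law. Since $\mathscr G_{j+1}\subset\mathscr G_j$, the claim follows for $j+1$.

In particular, $Y^N=X^{(J)}$ has the law of the uniformly shuffled sample. By the ergodic theorem, its $k$-dimensional marginals converge weakly to $\mu^k$. In view of Lemma 5.1, it remains to bound, uniformly in $N$, the expected fraction of observations whose total displacement exceeds $t$.

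(iii) *Blocks which are not good.* Let $m_j(s)$ be the expected fraction of observations moved by at least $s\ge1$ at step $j$. There are $N/(2L)$ blocks at this step. A move of size $s$ requires $b^*>s-2L$. For $j\ge j_0$, a block which is not good also has $b^*>L^\delta$. By (5.15), such blocks contribute to $m_j(s)$ at most
$$C\exp\big(-(L^\delta+s^\delta)/C\big).\tag{5.16}$$
After enlarging $C$, this also holds for the finitely many $j<j_0$.

(iv) *The case $r=3$.* By Proposition 5.1(i), (5.15) and (5.16), we have $m_j(1)\le C2^{-j}$. The expected fraction moved at any step with $L>t/16$ is therefore at most $C/t$.

There are at most $\log_2t$ other steps. At each of them, the expected fraction moved by more than $2L+t^{1/2}$ is at most $C\exp(-t^{1/2}/C)$, by (5.15). All remaining observations have total displacement at most $t/4+t^{1/2}\log_2t$, which is below $t$ for large $t$. Lemma 5.1 applies with $\theta(t)=C/t$.

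(v) *The case $r\ge4$.* By Proposition 5.1(ii), the good blocks contribute to $m_j(s)$ at most
$$3L^{-s/10}+\tfrac32\exp(-L^\delta)\,\mathbf 1\{s\le3L\}.$$
Together with (5.16), this gives
$$m_j(s)\le C\,2^{-j/20}\exp(-s^\delta/C),\qquad s\ge1.$$
An observation whose total displacement exceeds $t$ is moved at some step $j$ by at least $\max\{1,t/(2(j+1)^2)\}$. Summing separately over $j+1\le t^{1/4}$ and $j+1>t^{1/4}$, we bound the expected fraction of such observations by
$$C\exp(-t^{\delta/2}/C)+C\,2^{-t^{1/4}/20}\le C\exp(-t^{\delta/3}).$$
Lemma 5.1 completes the proof, with $\alpha=\delta/3$. $\square$
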